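\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{Entropic Normality of the Maximum Likelihood Estimator and Its Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnes and Dytso showed that the normalized maximum likelihood estimator (MLE) of a scalar parameter converges to a Gaussian in relative entropy, provided that it is smoothed or that its own density is assumed to be regular uniformly in the sample size $n$. We prove entropic normality of the unsmoothed MLE from conditions on the model alone, in every dimension and for possibly unbounded parameter sets. The main condition is that a sum of a fixed number of scores has a bounded density. No exponential moments are needed. With slightly more than three moments of the score and two of the Hessian, we show that the relative entropy equals $c_*/n+o(1/n)$ for an explicit constant $c_*$. We also show that finite entropy of the score, which suffices for sums, does not suffice for the MLE. The results cover the Pearson type IV, logistic and Cauchy families.
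\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations from a density $f(x|\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\bbR^d$. Write $\widehat\theta_n$ for the maximum likelihood estimator (MLE) and $I(\theta_0)$ for the Fisher information matrix. In regular models the error $Z_n=\sqrt n\,I(\theta_0)^{1/2}(\widehat\theta_n-\theta_0)$ converges in distribution to a standard Gaussian vector $Z$. We ask when the relative entropy $D(Z_n\|Z)$ tends to zero, and how fast.

Barnes and Dytso \cite{BD} studied the first question for $d=1$, with the likelihood maximized over the closure of a bounded set $\Theta$. Under sub-Gaussian and sub-exponential envelope conditions, they proved entropic convergence for a Gaussian smoothing of $Z_n$. To reach $Z_n$ itself, they assumed that $Z_n$ has a density whose Fisher information, or whose derivative, is bounded uniformly in $n$. As they point out, this is hard to check and excludes atoms at the boundary of $\Theta$. Proposition~\ref{prop:boundary} below shows that such atoms are present whenever the score at an endpoint is not degenerate. In particular, the assumption fails in all three of their examples.

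We replace that assumption by a condition on the score of a fixed number of observations, and we maximize over the open set $\Theta$, which may now be the whole natural parameter space. We obtain three results. First, $D(Z_n\|Z)\to0$ in every dimension, with only an integrable envelope. Second, under low-order moment conditions,
\begin{equation}
D(Z_n\|Z)=\frac{c_*}{n}+o\Big(\frac1n\Big),
\end{equation}
where $c_*$ is determined by the asymptotic bias and skewness of the MLE. Third, the condition on the score cannot be weakened to finiteness of its entropy.

\subsection{Prior Work}
For normalized sums with finite variance, Barron \cite{Barron} proved that the relative entropy tends to zero as soon as it is finite for some $n$. Bobkov, Chistyakov and G\"otze \cite{BCG} found its asymptotic expansion. For standardized scalar summands with four moments, the leading term is $(\bbE X^3)^2/(12n)$. Related theorems are known for order statistics \cite{CDR} and, in Fisher information, for some nonlinear statistics \cite{Dung}. For the MLE, \cite{BD} is the only entropic result we know of. It gives no rate and leaves the multivariate case open.

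Much is known about the MLE in weaker distances, including Edgeworth expansions \cite{BG} and bounds in the Kolmogorov \cite{Pinelis} and Wasserstein \cite{AG} metrics. Tail bounds based on the Hellinger affinity are classical \cite{IH,WS}, and our Lemma~\ref{lem:tail} is a version of that argument.

Closest in method is the work on densities of estimators by Field \cite{Field}, Barndorff-Nielsen \cite{BN}, Skovgaard \cite{Skov}, Jensen and Wood \cite{JW}, and Almudevar, Field and Robinson \cite{AFR}. From it we take the idea of expressing the density of an estimator at $t$ through the density at zero of the score at $t$, after a change of measure. Approximations near $\theta_0$, or outside an event of small probability, do not by themselves bound relative entropy, since an event of arbitrarily small probability can make it infinite. The additional ingredient here is Lemma~\ref{lem:small}, which controls the whole law of the MLE.

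\subsection{Outline}
Section~\ref{sec:prelim} gives the setting, the assumptions and the examples. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists some open questions. The appendices treat boundary atoms and verify the examples.

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, $\|\cdot\|$ for the operator norm, and $\log_+=\max(\log,0)$. The density of $Z$ is $\phi$. If $Y$ has density $p$, its relative entropy and its R\'enyi divergence of order $\alpha>1$ are
\[
D(Y\|Z)=\int p\log\frac p\phi,\qquad
D_\alpha(Y\|Z)=\frac1{\alpha-1}\log\int p\Big(\frac p\phi\Big)^{\alpha-1}.
\]
Both are infinite if $Y$ has no density. The positive constants $C,c$ may change from line to line. They depend on the model and on $\theta_0$, but not on $n$.

\section{Problem Definition and Preliminaries}\label{sec:prelim}
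The densities $f(\cdot|\theta)$ are taken with respect to a $\sigma$-finite measure $\mu$ and are strictly positive. We assume that $\ell_\theta(x)=\log f(x|\theta)$ is twice continuously differentiable in $\theta$, and set
\[
s_\theta=\nabla_\theta\ell_\theta,\qquad j_\theta=-\nabla^2_\theta\ell_\theta,\qquad
I(\theta)=\bbE_\theta[s_\theta s_\theta^{\mathsf T}].
\]
Here $P_\theta$ and $\bbE_\theta$ refer to i.i.d.\ sampling from $f(\cdot|\theta)$. As usual, we assume that $\bbE_{\theta_0}s_{\theta_0}=0$ and that $I(\theta_0)=\bbE_{\theta_0}j_{\theta_0}$ is finite and positive definite. The substitution $\theta\mapsto I(\theta_0)^{1/2}(\theta-\theta_0)$ changes neither $Z_n$ nor the validity of the assumptions below. Except in concrete examples, we therefore take
\begin{equation}\label{eq:normal}
\theta_0=0,\qquad I(0)=\Id .
\end{equation}

Let $\cM_n$ be the event that the likelihood attains its supremum over $\Theta$. On $\cM_n$, let $\widehat\theta_n$ be any measurable global maximizer and put $Z_n=\sqrt n\,\widehat\theta_n$. \emph{The law of $Z_n$ always means its law under $P_0$ given $\cM_n$.} We will see that $P_0(\cM_n^c)\le Ce^{-cn}$. In the examples below $P_0(\cM_n)=1$ for $n\ge3$, so there is no conditioning.

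\subsection{Additional Regularity Conditions}
To allow unbounded parameter sets, we measure growth by the Bhattacharyya distance $b$ and a weight $w$:
\[
b(\theta)=-\log\int\sqrt{f(x|\theta)f(x|0)}\rmd\mu(x),\qquad w(\theta)=e^{\kappa b(\theta)} .
\]
The constant $\kappa\ge0$ is arbitrary, and increasing it weakens the assumptions. By Scheff\'e's lemma, $b$ is continuous.

\begin{assumption}[Identifiability and an integrable envelope]\label{ass:env}
The function $b$ is bounded away from zero outside each neighborhood of $0$, and $|\theta|\le Cw(\theta)$ on $\Theta$. There is a function $G$ with $\bbE_0G<\infty$ such that, for all $x$ and all $\theta,\theta'\in\Theta$,
\[
|\ell_\theta(x)-\ell_{\theta'}(x)|\le G(x)\max\{w(\theta),w(\theta')\}\,|\theta-\theta'|,
\qquad \|j_\theta(x)\|\le G(x)w(\theta).
\]
\end{assumption}

\begin{assumption}[Bounded density for a sum of scores]\label{ass:dens}
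There is an integer $m$ such that, for every $\theta\in\Theta$, the vector $s_\theta(X_1)+\dots+s_\theta(X_m)$ has under $P_\theta$ a Lebesgue density bounded by $Cw(\theta)$.
\end{assumption}

The last assumption is needed only for the rate.

\begin{assumption}[Local moments]\label{ass:mom}
There are $\delta\in(0,1]$ and an open ball $U_0\subset\Theta$ centered at $0$ such that, with $G_0=1+\sup_{\theta\in U_0}\|j_\theta\|$,
\[
\sup_{\theta\in U_0}\bbE_\theta\big[|s_\theta|^{3+\delta}+G_0^{2+\delta}\big]<\infty .
\]
\end{assumption}

\subsection{Remarks on Regularity Conditions}\label{sec:remarks}
Assumption~\ref{ass:dens} is the hypothesis of the classical local limit theorem for densities, imposed on the score. By Fourier inversion it holds if $\int|\chi_\theta|^m\le Cw(\theta)$, where
\[
\chi_\theta(u)=\bbE_\theta e^{\rmi u\cdot s_\theta}.
\]
By the Hausdorff--Young inequality it therefore holds, after increasing $\kappa$, if a single score has a density with $L^p$ norm at most $Cw(\theta)$ for some $p\in(1,2]$.

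In \cite{BD}, the set $\Theta\subset\bbR$ is bounded and the model is continuous and identifiable on $\overline\Theta$. The first two assumptions there are
\begin{equation}\label{eq:BD}
|\ell_\theta-\ell_{\theta'}|\le H|\theta-\theta'|,\qquad |j_\theta-j_0|\le\bar H|\theta|,
\end{equation}
with $H$ sub-Gaussian and $j_0,\bar H$ sub-exponential under $P_0$. They imply our Assumption~\ref{ass:env} with $\kappa=0$ and $G=H+|j_0|+C\bar H$. They also imply our Assumption~\ref{ass:mom}, because all likelihood ratios are at most $e^{CH}$. Thus, apart from continuity of $j_\theta$ in $\theta$, Assumption~\ref{ass:dens} is the only condition we add. It takes the place of \cite[Assumption 3]{BD}, the hypothesis on the density of $Z_n$. The next statement explains why we do not maximize over $\overline\Theta$.

\begin{prop}\label{prop:boundary}
In the setting of \eqref{eq:BD}, let $\Theta$ be a bounded interval with an endpoint $a$, and suppose that $s_a=\lim_{\theta\to a}s_\theta$ is not almost surely zero. Then, for all large $n$, with positive probability $a$ is the only maximizer of the likelihood over $\overline\Theta$. Hence the MLE over $\overline\Theta$ has no density, and \cite[Assumption 3]{BD} fails.
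\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:boundary}.
\end{IEEEproof}

\subsection{Examples}\label{sec:examples}
The following families satisfy Assumptions~\ref{ass:env}--\ref{ass:mom} at every true parameter, as checked in Appendices~\ref{app:location} and~\ref{app:cauchy}. The first three are the examples of \cite{BD}, taken here on their full parameter spaces. The assumptions pass to any open subset containing $\theta_0$.
\begin{itemize}
\item \emph{Pearson type IV location:} $f(x|\theta)\propto(1+y^2)^{-r}e^{\tau\arctan y}$ with $y=(x-\theta)/\sigma$ and $\theta\in\bbR$. The constants $r>1/2$, $\tau\in\bbR$ and $\sigma>0$ are known.
\item \emph{Logistic location:} $f(x|\theta)=e^{\theta-x}(1+e^{\theta-x})^{-2}$ with $\theta\in\bbR$.
\item \emph{Cauchy scale:} $f(x|\sigma)=\sigma/(\pi(\sigma^2+x^2))$ with $\sigma>0$.
\item \emph{Cauchy location and scale:} $f(x|a,\sigma)=\sigma/(\pi(\sigma^2+(x-a)^2))$ with $a\in\bbR$ and $\sigma>0$. A single score lies on a circle and has no density, but $m=5$ works.
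\end{itemize}

\section{Main Result}\label{sec:main}
We begin with entropic normality, then give the rate, and end with a limit on how far Assumption~\ref{ass:dens} can be relaxed.

\begin{thm}\label{thm:clt}
Under Assumptions~\ref{ass:env} and~\ref{ass:dens}, $Z_n$ has a density for all large $n$, and
\[
\lim_{n\to\infty}D(Z_n\|Z)=0 .
\]
If $\Theta$ is bounded, then also $D_\alpha(Z_n\|Z)\to0$ for some $\alpha>1$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proof1}.
\end{IEEEproof}

In the coordinates \eqref{eq:normal}, with all derivatives taken at $\theta=0$, define
\begin{gather}
T_{ikl}=\bbE_0[\partial_i\ell\,\partial_k\ell\,\partial_l\ell],\qquad
\Gamma_{ik,l}=\bbE_0[(\partial_i\partial_k\ell)\,\partial_l\ell],\\
\beta_l=-\frac12\sum_i(T_{iil}+\Gamma_{ii,l}),\qquad
M_{ikl}=-(2T_{ikl}+\Gamma_{ik,l}+\Gamma_{il,k}+\Gamma_{kl,i}).
\end{gather}
The arrays $\beta$ and $M$ are the familiar coefficients of $n^{-1/2}$ in the formal expansions of the mean and third cumulant of $Z_n$; see \cite{McC}.

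\begin{thm}\label{thm:rate}
Under Assumptions~\ref{ass:env}--\ref{ass:mom},
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}nD(Z_n\|Z)=c_*:=\frac12\sum_l\beta_l^2+\frac1{12}\sum_{i,k,l}M_{ikl}^2 .
\end{equation}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proof2}.
\end{IEEEproof}

\begin{rem}
For $d=1$ the constant is $c_*=(T+\Gamma)^2/8+(2T+3\Gamma)^2/12$. For the mean parameter of an exponential family, $\Gamma=-T$, and we recover the constant $T^2/12$ of \cite{BCG}. A smooth reparametrization preserves $T^2$ and can give $\Gamma$ any value. The minimum of $c_*$ over $\Gamma$ is $T^2/84$, attained at $\Gamma=-5T/7$. So if the score is skewed, the order $1/n$ is exact in every parametrization that satisfies the assumptions.
\end{rem}

\begin{cor}\label{cor:examples}
The limit \eqref{eq:rate} holds for the four families of Section~\ref{sec:examples}. For the location families $c_*=5T^2/96$, which is zero in the symmetric cases. For the Cauchy scale family $c_*=7/4$. For the Cauchy location and scale family $c_*=2$.
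\end{cor}
\begin{IEEEproof}
See Appendices~\ref{app:location} and~\ref{app:cauchy}.
\end{IEEEproof}

By Section~\ref{sec:remarks}, a uniform bound on $\int g_\theta^{1+\varepsilon}$ for the densities $g_\theta$ of the score implies Assumption~\ref{ass:dens}, however small $\varepsilon>0$ is. Barron's theorem suggests that a bound on $\int g_\theta\log g_\theta$ might be enough for Theorem~\ref{thm:clt}. In fact no power of the logarithm is enough.

\begin{thm}\label{thm:counter}
There is a model with $\Theta=(-1,1)$ and $\theta_0=0$, identifiable on $\overline\Theta$ and with positive Fisher information, such that:
\begin{itemize}
\item the first three $\theta$-derivatives of $\ell_\theta(x)$ are uniformly bounded, so that \eqref{eq:BD} and Assumptions~\ref{ass:env} and~\ref{ass:mom} hold;
\item under $P_\theta$ the score $s_\theta$ has a density $g_\theta$, and $\sup_\theta\int g_\theta(\log_+g_\theta)^p<\infty$ for every $p\ge1$;
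\item $D(Z_n\|Z)=\infty$ for every $n$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proof3}.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}
For $z\in\sqrt n\,\Theta$ we always write $t=z/\sqrt n$, and we set
\[
\Lambda(z)=\sum_{i=1}^n(\ell_t-\ell_0)(X_i),\qquad
W(z)=\frac1{\sqrt n}\sum_{i=1}^ns_t(X_i),\qquad
J(z)=\frac1n\sum_{i=1}^nj_t(X_i).
\]
Then $\nabla\Lambda=W$, $\nabla W=-J$, and the likelihood ratio of the sample is $\mathrm dP_0/\mathrm dP_t=e^{-\Lambda(z)}$. On $\cM_n$ we have $W(Z_n)=0$ and $\Lambda(Z_n)\ge0$. Let $\bar G=n^{-1}\sum_iG(X_i)$. Fix any open ball $U$ centered at $0$ with $\overline U\subset\Theta$. Then $w$ is bounded on $\overline U$, and $b_*=\inf_{\Theta\setminus U}b$ is positive. In Sections~\ref{sec:proof1} and~\ref{sec:proof2}, $n$ is sufficiently large.

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proof1}
We show that $Z_n$ converges in total variation and that the positive part of its log-density ratio is uniformly integrable.

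\subsubsection{Tails of the Estimator}
\begin{lem}\label{lem:tail}
Under Assumption~\ref{ass:env}, for all $y\ge0$,
\begin{equation}\label{eq:tail}
P_0\big(\Lambda(z)\ge0\text{ for some $z$ with }nb(t)\ge y\big)\le Ce^{-cy}.
\end{equation}
Moreover $P_0(\cM_n^c)\le Ce^{-cn}$ and $\bbE|Z_n|^4\le C$. For each fixed $\varrho>0$, with constants depending on $\varrho$,
\begin{equation}\label{eq:subg}
\Pr(|Z_n|\ge r)\le Ce^{-cr^2},\qquad 0\le r\le\varrho\sqrt n .
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $b(\theta)\ge1-e^{-b(\theta)}=\frac12\int(\sqrt{f(x|\theta)}-\sqrt{f(x|0)})^2\rmd\mu$. Fatou's lemma, along sequences on which $\theta/|\theta|$ converges, gives $\liminf_{\theta\to0}b(\theta)/|\theta|^2\ge1/8$. Hence
\begin{equation}\label{eq:bquad}
b(\theta)\ge c\min(|\theta|^2,1),\qquad\theta\in\Theta .
\end{equation}
For an integer $k\ge0$ let $S_k=\{z:k\le nb(t)<k+1\}$, and let $R_k=C\sqrt{k+1}\,e^{\kappa k/n}$ with $C\ge1$ large. We claim that $|z|\le R_k$ on $S_k$, and that $\Lambda$ is Lipschitz on $S_k$ with a random constant of mean at most $R_k$.

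If $k+1\le nb_*$, then $S_k\subset\sqrt n\,U$, and $|z|\le C\sqrt{k+1}$ on $S_k$ by \eqref{eq:bquad}. On the convex hull of $S_k$ we then have $|W|\le|W(0)|+C\bar G\sqrt{k+1}$, and $\bbE_0|W(0)|\le\sqrt d$. If $k+1>nb_*$, then $\sqrt n\le C\sqrt{k+1}$. In this case Assumption~\ref{ass:env} gives $|z|\le C\sqrt n\,e^{\kappa(k+1)/n}$ and the Lipschitz constant $\sqrt n\,\bar Ge^{\kappa(k+1)/n}$. This proves the claim.

Let $\eta=e^{-k/(d+1)}$ and take an $\eta$-net of $S_k$, contained in $S_k$, with at most $(3R_k/\eta)^d$ points. At each of them,
\[
P_0(\Lambda(z)\ge-1)\le e^{1/2}\,\bbE_0e^{\Lambda(z)/2}=e^{1/2-nb(t)}\le e^{1/2-k}.
\]
If $\Lambda\ge0$ somewhere on $S_k$, then either the Lipschitz constant exceeds $1/\eta$, or $\Lambda\ge-1$ at a point of the net. This has probability at most
\[
R_k\eta+C(R_k/\eta)^de^{-k}\le CR_k^de^{-k/(d+1)}\le Ce^{-ck}
\]
once $n\ge2\kappa d(d+1)$. Summing over $k$ gives \eqref{eq:tail}. If $\Lambda<0$ outside $\sqrt n\,U$, then $\cM_n$ occurs by compactness, so $y=nb_*$ gives the bound on $P_0(\cM_n^c)$. Next, $\bbE|Z_n|^4\le C\sum_kR_k^4e^{-ck}\le C$ for large $n$. Finally, \eqref{eq:subg} follows from \eqref{eq:tail} and \eqref{eq:bquad}.
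\end{IEEEproof}

\subsubsection{The Density of the Score}
Let $g_{n,\theta}$ be the density of $n^{-1/2}\sum_{i\le n}s_\theta(X_i)$ under $P_\theta$.

\begin{lem}\label{lem:score}
Under Assumptions~\ref{ass:env} and~\ref{ass:dens}:
\begin{itemize}
\item[(a)] $\int_{|u|\ge r}|\chi_\theta(u/\sqrt n)|^{n-1}\rmd u\le C(e^{-cr^2}+e^{-cn})$ for $\theta\in U$ and $r\ge0$;
\item[(b)] $\|g_{n,\theta}\|_\infty\le C$ for $\theta\in U$, and $\|g_{n,\theta}\|_\infty\le Ce^{2nb(\theta)}$ for all $\theta\in\Theta$;
\item[(c)] $\limsup_n\|g_{n,\theta_n}\|_\infty\le(2\pi)^{-d/2}$ whenever $\theta_n\to0$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $Y$ be the sum of $m$ scores at $\theta$. Its law under $P_\theta$ is weakly continuous in $\theta$, by Scheff\'e's lemma and continuity of the score. Hence one ball contains $Y$ with probability at least $1/2$ for all $\theta\in\overline U$. Fix $u\ne0$ and $a\in\bbR$. The points $y$ of this ball with
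\[
\operatorname{dist}(u\cdot y-a,2\pi\mathbb Z)\le\varepsilon\min(|u|,1)
\]
lie in at most $C(1+|u|)$ slabs of width $2\varepsilon\min(1,1/|u|)$, so they have volume at most $C\varepsilon$. By Assumption~\ref{ass:dens} they have probability at most $1/4$ for a small fixed $\varepsilon\in(0,1)$. Taking $a$ to be an argument of $\chi_\theta(u)^m$, we get
\[
1-|\chi_\theta(u)|^m=\bbE_\theta[1-\cos(u\cdot Y-a)]\ge c\min(|u|^2,1).
\]
Thus $|\chi_\theta(u)|\le e^{-c\min(|u|^2,1)}$. Also $\int|\chi_\theta|^{2m}\le C$ by Plancherel's theorem. Splitting the integral at $|u|=\sqrt n$ gives (a).

Fourier inversion now gives the first part of (b). For $\theta\notin U$ and $n\ge\max(m,\kappa)$,
\[
\|g_{n,\theta}\|_\infty\le Cn^{d/2}w(\theta)\le C(nb(\theta))^{d/2}e^{nb(\theta)},
\]
which gives the second part. For (c), let $X,X'$ be independent observations. Fatou's lemma on $\mu\otimes\mu$ yields
\[
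\liminf_n n\big(1-|\chi_{\theta_n}(u/\sqrt n)|^2\big)
=\liminf_n n\,\bbE_{\theta_n}\Big[1-\cos\frac{u\cdot(s_{\theta_n}(X)-s_{\theta_n}(X'))}{\sqrt n}\Big]\ge|u|^2 .
\]
So $\limsup_n|\chi_{\theta_n}(u/\sqrt n)|^n\le e^{-|u|^2/2}$. Together with (a) and Fourier inversion, this proves (c).
\end{IEEEproof}

\subsubsection{The Estimator Rarely Falls in a Small Set}
Close to a global maximizer the likelihood is at least a constant times its value at the truth. This lets us pass from $P_0$ to $P_t$ at constant cost, wherever the maximizer lies.

\begin{lem}\label{lem:small}
Under Assumptions~\ref{ass:env} and~\ref{ass:dens}, there is $\gamma>0$ such that $\Pr(Z_n\in A)\le C|A|^\gamma$ for all Borel sets $A\subset\bbR^d$ and all large $n$.
\end{lem}
\begin{IEEEproof}
For $y>0$ consider the open set $O=\{z:nb(t)<y\}$ and the event $\cF=\cM_n\cap\{Z_n\in O,\ \bar G\le e^y\}$. By \eqref{eq:tail} and Markov's inequality, $P_0(\cM_n\setminus\cF)\le Ce^{-cy}$. On $\cF$ we have $\|J\|\le e^{2y}$ throughout $O$, provided $n\ge\kappa$.

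Let $S\subset O$ be a closed cube with center $z$ and diameter $r\le e^{-y}$. On $\cF\cap\{Z_n\in S\}$, Taylor's formula at $Z_n$ gives
\[
|W(z)|\le e^{2y}r,\qquad\Lambda(z)\ge-\tfrac12e^{2y}r^2\ge-1 .
\]
Changing measure and using Lemma~\ref{lem:score}(b),
\[
P_0(\cF,\ Z_n\in S)\le e\,P_t\big(|W(z)|\le e^{2y}r\big)\le Ce^{(2d+2)y}|S| .
\]
Every open subset of $O$ is a countable union of such cubes with disjoint interiors. By outer regularity the bound extends to all Borel subsets of $O$. Since $P_0(\cM_n)\ge1/2$,
\[
\Pr(Z_n\in A)\le Ce^{(2d+2)y}|A|+Ce^{-cy}.
\]
If $0<|A|<1$, take $e^y=|A|^{-1/(2d+3)}$. If $|A|=0$, let $y\to\infty$. The case $|A|\ge1$ is trivial.
\end{IEEEproof}

In particular $Z_n$ has a density $p_n$. Since $|\{p_n>\lambda\}|\le1/\lambda$,
\begin{equation}\label{eq:ptail}
\Pr(p_n(Z_n)>\lambda)\le C\lambda^{-\gamma}.
\end{equation}
Put $r_n=p_n/\phi$. Then $\log_+r_n(z)\le\log_+p_n(z)+|z|^2/2+C$, so \eqref{eq:ptail} and Lemma~\ref{lem:tail} give
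\begin{equation}\label{eq:ui}
\bbE\big[(\log_+r_n(Z_n))^2\big]\le C .
\end{equation}

\subsubsection{A Local Formula for the Density}
The next lemma is an elementary form of the density formulas in \cite{Skov,JW,AFR}. Let $K$ be a smooth probability density supported in the unit ball, and let $K_\eta(y)=\eta^{-d}K(y/\eta)$. For an open ball $B\subset\sqrt n\,U$ centered at $0$ and $\varepsilon\in(0,1)$, put
\[
\cG=\Big\{\sup_{z\in B}\|J(z)-\Id\|\le\varepsilon\Big\},\qquad
V(z)=\int_0^1v\,z^{\mathsf T}J(vz)z\rmd v .
\]
Integration by parts gives $\Lambda(z)=z\cdot W(z)+V(z)$ on $B$.

\begin{lem}\label{lem:formula}
On $\cG$ the map $W$ has at most one zero in $B$. Define the measure $\nu_n(A)=P_0(\cG,\ W\text{ has a zero in }A\cap B)$. For every continuous $\psi$ with compact support in $B$,
\begin{equation}\label{eq:formula}
\int\psi\rmd\nu_n=\lim_{\eta\to0}\int\psi(z)\,\bbE_t\big[1_\cG\,e^{-V(z)}\det J(z)\,K_\eta(W(z))\big]\rmd z .
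\end{equation}
\end{lem}
\begin{IEEEproof}
On $\cG$ we have $(W(z)-W(z'))\cdot(z-z')\le-(1-\varepsilon)|z-z'|^2$ and $\det J>0$ on $B$. So $W$ is a $C^1$ diffeomorphism of $B$ onto an open set. Define $\Psi(W(z))=\psi(z)e^{z\cdot W(z)}$, and $\Psi=0$ off $W(B)$. This function is continuous on $\bbR^d$, and
\[
\int\psi(z)e^{z\cdot W(z)}K_\eta(W(z))\det J(z)\rmd z=\int\Psi K_\eta\longrightarrow\Psi(0).
\]
The limit is the value of $\psi$ at the zero of $W$, or $0$ if there is no zero. For $\eta\le1$ the integral is bounded by $\|\psi\|_\infty\exp(\sup_B|z|)$. Multiply by $1_\cG$, apply $\bbE_0$ and dominated convergence, and use $\mathrm dP_0/\mathrm dP_t=e^{-z\cdot W(z)-V(z)}$.
\end{IEEEproof}

\subsubsection{Convergence in Total Variation and in Entropy}
Fix $R>0$ and $\varepsilon\in(0,1)$, and take $B=\{|z|<R\}$. We have $J(0)\to\Id$ in probability, and $\bbE_0\sup_{|\theta|\le R/\sqrt n}\|j_\theta-j_0\|\to0$ by dominated convergence. Hence $P_0(\cG)\to1$.

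On $\cG$ we have $\det J\le(1+\varepsilon)^d$ and $V(z)\ge(1-\varepsilon)|z|^2/2$. Also $\bbE_tK_\eta(W(z))\le\|g_{n,t}\|_\infty\le(2\pi)^{-d/2}+o(1)$ uniformly on $B$, by Lemma~\ref{lem:score}(c). So \eqref{eq:formula} shows that $\nu_n$ has a density at most $(1+o(1))(1+\varepsilon)^de^{\varepsilon R^2/2}\phi$. Uniformly in $A$, we have $\Pr(Z_n\in A)\le\nu_n(A)+\Pr(|Z_n|\ge R)+o(1)$. Therefore
\[
\limsup_n\,\sup_A\big(\Pr(Z_n\in A)-\Pr(Z\in A)\big)\le(1+\varepsilon)^de^{\varepsilon R^2/2}-1+CR^{-4}.
\]
Letting $\varepsilon\to0$ and then $R\to\infty$ gives $\int|p_n-\phi|\to0$.

For $a>0$ we have $\Pr(|r_n(Z_n)-1|>a)\le(1+1/a)\int|p_n-\phi|$. Thus $r_n(Z_n)\to1$ in probability, and \eqref{eq:ui} yields
\[
0\le D(Z_n\|Z)\le\bbE\log_+r_n(Z_n)\to0 .
\]
If $\Theta$ is bounded, then \eqref{eq:subg} holds for all $r\ge0$. With \eqref{eq:ptail} and the Cauchy--Schwarz inequality, this gives $\bbE\,r_n(Z_n)^a\le C$ for some $a>0$. For $1<\alpha<1+a$, uniform integrability gives $\bbE\,r_n(Z_n)^{\alpha-1}\to1$, which says that $D_\alpha(Z_n\|Z)\to0$. \hfill\IEEEQED

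\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof2}
We expand \eqref{eq:formula} on a ball with radius of order $\sqrt n$, with an error that has Gaussian decay in $z$. The bounds \eqref{eq:ptail} and \eqref{eq:ui} then show that the rest of the law contributes $o(1/n)$.

\subsubsection{Expansion of the Information}
Suppose that $\theta_k\to\theta$, that $F_k\to F$ pointwise, and that $\sup_k\bbE_{\theta_k}|F_k|^p<\infty$ for some $p>1$. Truncation and Scheff\'e's lemma give
\begin{equation}\label{eq:cont}
\bbE_{\theta_k}F_k\to\bbE_\theta F .
\end{equation}
By Assumption~\ref{ass:mom} and H\"older's inequality, this applies in $U_0$ whenever $|F_k|\le C(G_0+G_0|s_{\theta_k}|+|s_{\theta_k}|^3)$.

Integrate the $\theta$-derivatives of $f$, $s_\theta f$ and $s_\theta s_\theta^{\mathsf T}f$ along segments in $U_0$. Fubini's theorem and \eqref{eq:cont} show that their $\mu$-integrals may be differentiated under the integral sign. Hence $\bbE_\theta s_\theta=0$ and $\bbE_\theta j_\theta=I(\theta)$ on $U_0$, the matrix $I$ is $C^1$ there, and
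\begin{equation}\label{eq:dI}
\partial_lI_{ik}(0)=T_{ikl}+\Gamma_{il,k}+\Gamma_{kl,i}.
\end{equation}
In the same way, $\bbE_tj_{vt}=I(vt)+\int_v^1\bbE_{rt}[j_{vt}\,(t\cdot s_{rt})]\rmd r$ for $v\in[0,1]$. By \eqref{eq:cont}, uniformly in $v$ as $t\to0$,
\begin{equation}\label{eq:Ej}
(\bbE_tj_{vt}-\Id)_{ik}=\sum_lt_l\big(v\,\partial_lI_{ik}(0)-(1-v)\Gamma_{ik,l}\big)+o(|t|).
\end{equation}

Let $\omega=\sup_{\theta\in U}\|j_\theta-j_0\|$. By \eqref{eq:cont} and \eqref{eq:Ej}, we can choose $U\subset U_0$ so small that, for all $t\in U$ and $v\in[0,1]$,
\[
\|I(t)-\Id\|\le\tfrac12,\qquad\|\bbE_tj_{vt}-\Id\|\le C|t|,\qquad
\|\bbE_tj_0-\Id\|\le\tfrac1{32},\qquad\bbE_t\omega\le\tfrac1{32}.
\]
From now on $B=\sqrt n\,U$ and $\varepsilon=1/8$. If $\cG$ fails, then the sample mean of $j_0$ or of $\omega$ differs from its $P_t$-expectation by more than $1/32$. The Marcinkiewicz--Zygmund inequality bounds the $(2+\delta)$th moments of these differences by $Cn^{-1-\delta/2}$. Therefore
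\begin{equation}\label{eq:Gc}
\sup_{t\in U}P_t(\cG^c)\le Cn^{-1-\delta/2}.
\end{equation}

\subsubsection{Linearization}
Fix $z\in B$ and write
\[
N=J(z)-\Id,\qquad\Delta=V(z)-\tfrac12|z|^2,\qquad A=\tr N-\Delta,\qquad
\langle F\rangle=\bbE_t[F\,K_\eta(W(z))].
\]
On $\cG$ we have $\|N\|\le1/8$ and $|\Delta|\le|z|^2/16$. Taylor's formula on $\cG$, and the bound $|1+A|\le2+A^2$ off $\cG$, give
\begin{equation}\label{eq:lin}
\big|1_\cG e^{-\Delta}\det J(z)-1-A\big|\le Ce^{|z|^2/16}\big(\|N\|^2+\Delta^2+1_{\cG^c}\big).
\end{equation}

Split the sample into two halves, each of size at least $n/3$. If $F\ge0$ depends on only one half, then $\langle F\rangle\le C\bbE_tF$. Indeed, the contribution of the other half to $W(z)$ is independent of the first half and has a bounded density, by Lemma~\ref{lem:score}(b).

With $z$ and $t$ held fixed, $N$ and $\Delta$ are sample means. Each is therefore a convex combination of the two corresponding half-sample means. These have second moments at most $C(n^{-1}+|t|^2)$ and $C|z|^4(n^{-1}+|t|^2)$, respectively. Likewise, if $\cG$ fails, then the analogous event fails for one of the halves, and \eqref{eq:Gc} applies to that half. Uniformly in $\eta$, we obtain $\langle1\rangle\le C$ and
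\begin{equation}\label{eq:quad}
\big\langle\|N\|^2+\Delta^2+1_{\cG^c}\big\rangle\le C(1+|z|^6)/n .
\end{equation}

\subsubsection{The Linear Term}
Under $P_t$ the score $s_t$ has mean zero, covariance $I(t)$ and a bounded moment of order $3+\delta$. Expanding $\log\chi_t$ gives, uniformly for $t\in U$ and $|u|\le\log n$,
\begin{align}
\chi_t(u/\sqrt n)^n&=e^{-u^{\mathsf T}I(t)u/2}\Big(1-\frac{\rmi\,\bbE_t(u\cdot s_t)^3}{6\sqrt n}+O\Big(\frac{1+|u|^6}{n^{(1+\delta)/2}}\Big)\Big),\label{eq:cf1}\\
\chi_t(u/\sqrt n)^{n-1}&=e^{-u^{\mathsf T}I(t)u/2}\Big(1+O\Big(\frac{1+|u|^3}{\sqrt n}\Big)\Big).\label{eq:cf2}
\end{align}
By Lemma~\ref{lem:score}(a), the integrals of the absolute values of the left sides over $|u|>\log n$ are smaller than any power of $1/n$. The cubic term in \eqref{eq:cf1} is odd, so Fourier inversion gives
\begin{equation}\label{eq:one}
\lim_{\eta\to0}\langle1\rangle=(2\pi)^{-d/2}\det I(t)^{-1/2}+O(n^{-(1+\delta)/2}).
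\end{equation}

Write $A-\bbE_tA=n^{-1}\sum_ia(X_i)$, where $\bbE_ta=0$ and $|a|\le C(1+|z|^2)G_0$. By symmetry and Fourier inversion,
\[
\lim_{\eta\to0}\langle A-\bbE_tA\rangle=(2\pi)^{-d}\int\bbE_t\big[a\,e^{\rmi u\cdot s_t/\sqrt n}\big]\,\chi_t(u/\sqrt n)^{n-1}\rmd u .
\]
We have $|e^{\rmi y}-1-\rmi y|\le2|y|^{3/2}$, and $\bbE_t[G_0|s_t|^{3/2}]\le C$ by the Cauchy--Schwarz inequality. Hence
\[
\bbE_t\big[a\,e^{\rmi u\cdot s_t/\sqrt n}\big]=\frac{\rmi\,u\cdot\bbE_t[as_t]}{\sqrt n}+O\big((1+|z|^2)|u|^{3/2}n^{-3/4}\big).
\]
The first term is odd in $u$ and integrates to zero against the Gaussian factor in \eqref{eq:cf2}. It follows that
\begin{equation}\label{eq:two}
\lim_{\eta\to0}\langle A-\bbE_tA\rangle=O\big((1+|z|^2)n^{-3/4}\big).
\end{equation}

Insert \eqref{eq:lin}, \eqref{eq:quad}, \eqref{eq:one} and \eqref{eq:two} into \eqref{eq:formula}. The limit in $\eta$ of the term $\langle1+A\rangle$ passes under the $z$-integral, since \eqref{eq:quad} bounds this term on $B$. Note also that $|\bbE_tA|\le C(1+|z|^2)|t|$. We conclude that $\nu_n$ has a density $q_n$, equal to zero off $B$, such that on $B$
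\begin{equation}\label{eq:qn}
\frac{q_n(z)}{\phi(z)}=\det I(t)^{-1/2}(1+\bbE_tA)+O\big(n^{-1/2-\delta/4}(1+|z|^6)e^{|z|^2/16}\big).
\end{equation}

For fixed $z$, we have $\bbE_t\tr N=\tr(I(t)-\Id)$ and $\det I(t)^{-1/2}=1-\frac12\tr(I(t)-\Id)+O(1/n)$. By \eqref{eq:dI} and \eqref{eq:Ej},
\[
\sqrt n\,\bbE_t\Delta\to\sum_{i,k,l}z_iz_kz_l\int_0^1v\big(v(T_{ikl}+2\Gamma_{ik,l})-(1-v)\Gamma_{ik,l}\big)\rmd v .
\]
Consequently $\sqrt n\,(q_n/\phi-1)$ converges pointwise to
\begin{equation}\label{eq:Q}
Q(z)=\sum_{i,l}\Big(\frac{T_{iil}}2+\Gamma_{il,i}\Big)z_l-\sum_{i,k,l}\Big(\frac{T_{ikl}}3+\frac{\Gamma_{ik,l}}2\Big)z_iz_kz_l .
\end{equation}
Moreover,
\begin{equation}\label{eq:dom}
\sqrt n\,|q_n(z)/\phi(z)-1|\le C(1+|z|^6)e^{|z|^2/16},\qquad z\in\bbR^d .
\end{equation}
On $B$ this follows from \eqref{eq:qn}, and off $B$ it holds because $\sqrt n\le C|z|$ there. The right side of \eqref{eq:dom} lies in $L^2(\phi)$.

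\subsubsection{From the Density to the Entropy}
Let $F(x)=x\log x-x+1$, so that $D(Z_n\|Z)=\int F(r_n)\phi$. We have $0\le F(x)\le(x-1)^2$, and $F(x)\sim(x-1)^2/2$ as $x\to1$. Put
\[
E_n=\{z:|z|\le\log n,\ p_n(z)\le e^{\log^2n}\}.
\]
By \eqref{eq:subg}, \eqref{eq:ptail} and the bound $|\{p_n>\lambda\}|\le1/\lambda$, each of $Z_n$ and $Z$ falls outside $E_n$ with probability at most $Ce^{-c\log^2n}$. Since $F(x)\le x\log_+x+1$, the Cauchy--Schwarz inequality and \eqref{eq:ui} give
\begin{equation}\label{eq:out}
\int_{E_n^c}F(r_n)\phi\le C\Pr(Z_n\notin E_n)^{1/2}+\Pr(Z\notin E_n)=o(1/n).
\end{equation}

On $\cG\cap\cM_n\cap\{Z_n\in B\}$, the unique zero of $W$ in $B$ is $Z_n$. So Lemma~\ref{lem:tail} and \eqref{eq:Gc} give $\int|p_n-q_n|\le Cn^{-1-\delta/2}$. Let $L=2\log^2n$. On $E_n$ both $r_n$ and $q_n/\phi$ lie in $[0,e^L]$. Since $F'=\log$, we have $|F(x)-F(x')|\le L|x-x'|+(L+1)e^{-L}$ on this interval. Thus
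\begin{equation}\label{eq:in}
\int_{E_n}|F(r_n)-F(q_n/\phi)|\,\phi\le CLn^{-1-\delta/2}+(L+1)e^{-L}=o(1/n).
\end{equation}
By \eqref{eq:dom} and dominated convergence, $nF(q_n/\phi)\to Q^2/2$ in $L^1(\phi)$. Combining this with \eqref{eq:out} and \eqref{eq:in} gives $nD(Z_n\|Z)\to\frac12\bbE Q(Z)^2$.

To evaluate the limit, use the Hermite polynomials $H_{ikl}(z)=z_iz_kz_l-\delta_{ik}z_l-\delta_{il}z_k-\delta_{kl}z_i$, where $\delta_{ik}$ is the Kronecker symbol. The cubic part of \eqref{eq:Q} equals
\[
\frac16\sum_{i,k,l}M_{ikl}z_iz_kz_l=\frac16\sum_{i,k,l}M_{ikl}H_{ikl}(z)+\frac12\sum_{i,l}M_{iil}z_l .
\]
Adding the linear part gives $Q(z)=\beta\cdot z+\frac16\sum M_{ikl}H_{ikl}(z)$. The two terms are orthogonal in $L^2(\phi)$, and $\bbE(\sum M_{ikl}H_{ikl}(Z))^2=6\sum M_{ikl}^2$ because $M$ is symmetric. Hence $\frac12\bbE Q(Z)^2=c_*$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:proof3}
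The sample space will contain rare blocks, each divided into many cells. At any one parameter the score is nearly constant on only a few cells of a block, which costs little entropy. However, a sample that lies in one block drives the MLE to a parameter at which all the sampled cells are of this kind.

\subsubsection{The Model}
For $k\ge1$ let
\[
N_k=2^{k^3},\qquad h_k=\tfrac15N_k^{-k},\qquad\lambda_k=\exp(-2^{k^2}).
\]
For the tuples $\sigma\in\{1,\dots,N_k\}^k$, choose points $t_\sigma$ so that the intervals $[t_\sigma-2h_k,t_\sigma+2h_k]$ lie in $(0,1)$ and are disjoint for each fixed $k$. Write $i\in\sigma$ if $i$ is an entry of $\sigma$. With $\zeta(y)=\max(1-y^2,0)^4$, define
\[
a_{ki}(\theta)=h_k^3\sum_{\sigma\ni i}\zeta\Big(\frac{\theta-t_\sigma}{h_k}\Big),\qquad
u_{ki}(\theta)=h_k^4\int_0^\theta e_{ki}(y)\rmd y .
\]
Here $e_{ki}$ is a smooth function with values in $[\lambda_k,1]$, with $|e_{ki}'|\le C/h_k$ and $|e_{ki}''|\le C/h_k^2$. It equals $\lambda_k$ within distance $h_k$ of the set $\{t_\sigma:\sigma\ni i\}$, and it equals $1$ at distance at least $2h_k$ from that set. The first three derivatives of $a_{ki}$ and $u_{ki}$ are bounded uniformly in $k$ and $i$. Also $0\le a_{ki}\le h_k^3$ and $|u_{ki}|\le h_k^4$ on $[-1,1]$, and both functions vanish at $0$.

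The sample space is the disjoint union of a main interval $[0,1]$ and the cells $\{(k,i,v):v\in[0,1]\}$ for $k\ge1$ and $1\le i\le N_k$. Each piece carries Lebesgue measure. Set
\[
f((k,i,v)|\theta)=\frac{2^{-k-2}}{N_k}\,e^{a_{ki}(\theta)+vu_{ki}(\theta)},\qquad
f(x|\theta)=(1-\rho(\theta))\frac{e^{\theta x}}{\int_0^1e^{\theta y}\rmd y}\quad(x\in[0,1]),
\]
where $\rho(\theta)\le1/2$ is the total mass of the cells. The function $\rho$ has three bounded derivatives, and so $\ell_\theta$ does too. The exponential family on the main interval ensures identifiability and positive Fisher information.

\subsubsection{Entropy of the Score}
Given the main interval, the score is $x$ plus a constant and has density at most $e$. The cell $(k,i)$ has probability at most $2^{-k}/N_k$. Given this cell, the score is $a_{ki}'(\theta)+vh_k^4e_{ki}(\theta)$ and has density at most $2/(h_k^4e_{ki}(\theta))$. For each $\theta$ and $k$, at most $k$ indices $i$ have $e_{ki}(\theta)\ne1$. Since $x(\log_+x)^p$ is convex and $\log(1/h_k)\le Ck^4$,
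\[
\sup_\theta\int g_\theta(\log_+g_\theta)^p\le1+C_p\sum_k2^{-k}\Big(k^{4p}+\frac k{N_k}2^{pk^2}\Big)<\infty .
\]

\subsubsection{Entropy of the Estimator}
Fix $n$, and take $k\ge n$ with $4nh_k<1$. With $P_0$-probability $2^{-(k+2)n}$, the observations all have the form $(k,i_l,v_l)$, $1\le l\le n$. Suppose this happens. Call $\sigma$ \emph{full} if it contains every $i_l$. A full tuple exists because $k\ge n$.

The sum $\sum_la_{ki_l}(\theta)$ equals $nh_k^3$ at $\theta=t_\sigma$ for every full $\sigma$. It is at most $(n-\frac12)h_k^3$ unless $|\theta-t_\sigma|\le h_k/2$ for some full $\sigma$. The remaining term $\sum_lv_lu_{ki_l}(\theta)$ of the log-likelihood ratio is at most $nh_k^4<h_k^3/4$ in absolute value. Hence $\cM_n$ occurs, and $y=(\widehat\theta_n-t_\sigma)/h_k$ satisfies $|y|\le1/2$ for some full $\sigma$. The likelihood equation then reads
\[
nh_k^2\zeta'(y)+h_k^4\lambda_k\sum_lv_l=0 .
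\]
Since $|\zeta'(y)|\ge3|y|$ for $|y|\le1/2$, we get $|\widehat\theta_n-t_\sigma|\le h_k\lambda_k$.

So, with probability at least $2^{-(k+2)n}$, the estimator lies in a fixed set of measure at most $2N_k^kh_k\lambda_k\le\lambda_k$. Let $A_k$ be the corresponding set of values of $Z_n$. Then $\Pr(Z\in A_k)\le C\sqrt n\,\lambda_k$, and the data processing inequality gives, for large $k$,
\[
D(Z_n\|Z)\ge\Pr(Z_n\in A_k)\log\frac1{\Pr(Z\in A_k)}-\log2
\ge2^{-(k+2)n}\big(2^{k^2}-\log(C\sqrt n)\big)-\log2 .
\]
The right side tends to infinity with $k$. \hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}
In a regular model, a bounded density for one fixed sum of scores gives entropic normality of the MLE in any dimension, and low-order moments then give the exact limit of $nD(Z_n\|Z)$.

Two questions remain open. When $c_*=0$, as in symmetric location families, we obtain only $D(Z_n\|Z)=o(1/n)$, and the next term is still to be determined. Also, we do not have a necessary and sufficient condition for entropic normality. Theorem~\ref{thm:counter} shows that such a condition must differ from the one for sums.

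\begin{thebibliography}{99}
\bibitem{BD} L.~P. Barnes and A.~Dytso, ``Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator,'' arXiv:2605.07107, 2026.
\bibitem{Barron} A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, pp.~336--342, 1986.
\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem,'' \emph{Ann. Probab.}, vol.~41, pp.~2479--2512, 2013.
\bibitem{CDR} M.~Cardone, A.~Dytso, and C.~Rush, ``Entropic central limit theorem for order statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, pp.~2193--2205, 2023.
\bibitem{Dung} N.~T. Dung, ``Rates of Fisher information convergence in the central limit theorem for nonlinear statistics,'' arXiv:2205.14446, 2022.
\bibitem{BG} R.~N. Bhattacharya and J.~K. Ghosh, ``On the validity of the formal Edgeworth expansion,'' \emph{Ann. Statist.}, vol.~6, pp.~434--451, 1978.
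\bibitem{Pinelis} I.~Pinelis, ``Optimal-order bounds on the rate of convergence to normality for maximum likelihood estimators,'' arXiv:1601.02177, 2016.
\bibitem{AG} A.~Anastasiou and R.~E. Gaunt, ``Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator,'' arXiv:2005.05208, 2020.
\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{WS} W.~H. Wong and X.~Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, vol.~23, pp.~339--362, 1995.
\bibitem{Field} C.~Field, ``Small sample asymptotic expansions for multivariate $M$-estimates,'' \emph{Ann. Statist.}, vol.~10, pp.~672--689, 1982.
\bibitem{BN} O.~Barndorff-Nielsen, ``On a formula for the distribution of the maximum likelihood estimator,'' \emph{Biometrika}, vol.~70, pp.~343--365, 1983.
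\bibitem{Skov} I.~M. Skovgaard, ``On the density of minimum contrast estimators,'' \emph{Ann. Statist.}, vol.~18, pp.~779--789, 1990.
\bibitem{JW} J.~L. Jensen and A.~T.~A. Wood, ``Large deviation and other results for minimum contrast estimators,'' \emph{Ann. Inst. Statist. Math.}, vol.~50, pp.~673--695, 1998.
\bibitem{AFR} A.~Almudevar, C.~Field, and J.~Robinson, ``The density of multivariate $M$-estimates,'' \emph{Ann. Statist.}, vol.~28, pp.~275--297, 2000.
\bibitem{McC} P.~McCullagh, \emph{Tensor Methods in Statistics}. Chapman and Hall, 1987.
\end{thebibliography}

\appendices

\section{Atoms at the Boundary}\label{app:boundary}
We prove Proposition~\ref{prop:boundary}, taking $a$ to be the right endpoint. By \eqref{eq:BD}, the score extends continuously to $\overline\Theta$ and is bounded by $H$. Likelihood ratios are at most $e^{CH}$, so $\bbE_aH<\infty$, and dominated convergence gives $\bbE_as_a=0$. Hence $P_a(s_a>0)>0$. Let $R$ be the law of one observation under $P_a$, conditioned on $s_a>0$.

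The function $u(\theta)=\bbE_R(\ell_\theta-\ell_a)$ is $C^1$ on $\overline\Theta$, with $u(a)=0$ and $u'(a)>0$. So $u<0$ on some interval $(a',a)$. For the mixture $R_\eta=(1-\eta)P_a+\eta R$,
\[
\bbE_{R_\eta}(\ell_\theta-\ell_a)=-(1-\eta)D(P_a\|P_\theta)+\eta u(\theta).
\]
The divergence is continuous in $\theta$ and positive for $\theta\ne a$. For small $\eta>0$, the right side is therefore negative for all $\theta\ne a$, and its derivative at $a$ is $\eta u'(a)>0$.

Apply the uniform law of large numbers under $R_\eta$ to $\ell_\theta-\ell_a$ and to $s_\theta$. Both are continuous on the compact set $\overline\Theta$ and have an integrable envelope. With probability tending to one, the likelihood is strictly increasing on a fixed neighborhood of $a$ and is smaller than its value at $a$ elsewhere. Since $R_\eta\ll P_0$, this event has positive $P_0$-probability for all large $n$.

\section{The Pearson and Logistic Examples}\label{app:location}
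In both families $s_\theta$ and $j_\theta$ are uniformly bounded. This gives Assumption~\ref{ass:mom} and the envelope bounds. The likelihood vanishes as $|\theta|\to\infty$, so the MLE always exists. For every measurable set $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
e^{-b(\theta)}\le P_{\theta_0}(X\in E)^{1/2}+P_\theta(X\notin E)^{1/2}.
\end{equation}
Take $\theta_0=0$ and $E=\{|x|>|\theta|/2\}$. Then $e^{-b(\theta)}\le C|\theta|^{-c}$. Together with identifiability and continuity of $b$, this gives Assumption~\ref{ass:env}.

The law of $s_\theta$ under $P_\theta$ does not depend on $\theta$. For the logistic family it is uniform on $(-1,1)$, so $m=1$ works. For the Pearson family put $y=\tan\xi$ with $|\xi|<\pi/2$. Then $\sigma s_\theta=r\sin2\xi-\tau\cos^2\xi$. If $\xi$ were uniform, this would have an arcsine law, which gives a set $E$ mass at most $C|E|^{1/2}$. The actual density of $\xi$ is proportional to $e^{\tau\xi}\cos^{2r-2}\xi$, and it lies in $L^p$ for some $p>1$ because $r>1/2$. By H\"older's inequality, $P_\theta(s_\theta\in E)\le C|E|^\gamma$ for some $\gamma\in(0,1)$. As in \eqref{eq:ptail}, the score then has a density in $L^{1+\gamma/2}$. Assumption~\ref{ass:dens} follows from Section~\ref{sec:remarks}.

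Since $I(\theta)$ is constant, \eqref{eq:dI} gives $\Gamma=-T/2$. Hence $c_*=T^2/32+T^2/48=5T^2/96$.

\section{The Cauchy Examples}\label{app:cauchy}
By equivariance we may take $\theta_0=(0,1)$. The scale family is the submodel $a=0$. If $n\ge3$ and the observations are distinct and nonzero, the likelihood tends to zero as $\theta$ leaves compact subsets of $\Theta$. So the MLE exists almost surely.

With $(x-a)/\sigma=\tan\xi$, the angle $\xi$ is uniform under $P_\theta$, and
\[
s_\theta=\sigma^{-1}(S,R),\qquad S=\sin2\xi,\quad R=-\cos2\xi,\qquad\|j_\theta\|\le C\sigma^{-2}.
\]
In both families $\chi_\theta(u)$ is the Bessel function $J_0(|u|/\sigma)$, which is $O((|u|/\sigma)^{-1/2})$. Thus $\int|\chi_\theta|^5\le C\sigma^d$ for $d=1,2$.

All three assumptions now follow once we show that $e^{-b(\theta)}\le CL^{-c}$, where $L=\max(|a|,\sigma,1/\sigma)$. We use \eqref{eq:test}. If $\sigma\ge\sqrt L$, take $E=\{|x|>\sqrt\sigma\}$. If $\sigma\le1/\sqrt L$, take $E=\{|x-a|\le\sqrt\sigma\}$. Otherwise $|a|=L$, and we take $E=\{|x|>L/2\}$. In each case both probabilities in \eqref{eq:test} are $O(L^{-1/4})$.

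At $\theta_0$ we have
\[
\partial_a^2\ell=R-R^2,\qquad\partial_a\partial_\sigma\ell=SR-S,\qquad\partial_\sigma^2\ell=R^2-R-1 .
\]
The vector $(S,R)$ is uniform on the unit circle, so $I(\theta_0)=\frac12\Id$ and $T=0$. In the coordinates \eqref{eq:normal}, the nonzero entries of $\Gamma$ are
\[
\Gamma_{aa,\sigma}=\sqrt2,\qquad\Gamma_{a\sigma,a}=\Gamma_{\sigma a,a}=\Gamma_{\sigma\sigma,\sigma}=-\sqrt2 .
\]
For the scale family this gives $c_*=2/8+18/12=7/4$. For the two-parameter family it gives $\beta=0$, $M_{\sigma\sigma\sigma}=3\sqrt2$ and $M_{aa\sigma}=M_{a\sigma a}=M_{\sigma aa}=\sqrt2$. Hence $c_*=(18+6)/12=2$.

\end{document}
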